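\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\veps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Nb}{N^{\rm best}}

\title{A Cube-Root Law for Certifying\\ the Best Regularization Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier trained at one regularization parameter bounds the validation error at nearby parameters. Finitely many trainings can therefore prove that a parameter is within $\veps$ of the best one in a continuous range. In this paper we determine how many are needed. For $n$ random validation instances, $p$ regularization parameters and a nondegenerate optimum, the answer is of order $\min\{\veps^{-p/2},n^{p/3}\}$. In particular, the \emph{exact} minimizer of the validation error over one parameter can be found and certified with order $n^{1/3}$ trainings, although order $n$ predictions change along the path. No certificate that is valid for all convex losses is smaller by more than a constant factor. The same law holds for $K$-fold cross-validation with a smooth loss. For one parameter and hold-out validation, we also identify the limit distribution of the size of the smallest certifying grid.
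\end{abstract}

\section{Introduction}
Regularization parameters are commonly chosen by comparing validation errors on a grid. Shibagaki, Suzuki, Karasuyama and Takeuchi \cite{SSKT} showed that this choice can come with a proof. For any convex loss with an $\ell_2$ penalty, each trained classifier gives a staircase lower bound on the validation error along the whole regularization path. Enough of these bounds certify that the best classifier found is within $\veps$ of optimal.

The number of trainings is not analyzed in \cite{SSKT}. In their experiments it grows roughly like $1/\veps$. At $\veps=0$, their basic algorithm uses $258{,}552$ trainings on a dataset of $64{,}700$ instances, and they recommend keeping $\veps$ away from zero. This raises a question: \emph{how many trainings does it take to prove that a regularization parameter is exactly the best one?} One might expect one training for each step of the validation error curve, that is, order $n$ for $n$ validation instances.

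Our main contribution is to show that the answer is $n^{1/3}$. More generally, with $p$ parameters and under nondegeneracy conditions,
\begin{equation}\label{eq:law}
 \min\{\veps^{-p/2},\ n^{p/3}\}
\end{equation}
trainings are sufficient (Theorem~\ref{th:upper}) and necessary (Theorem~\ref{th:lower}), up to constant factors. Thus the cost stops growing at $\veps\approx n^{-2/3}$, and exact optimality costs only a constant factor more. In contrast, the basic algorithm of \cite{SSKT} needs at least order $1/\veps$ trainings (Proposition~\ref{pr:sweep}). For $p=1$, the size of the smallest grid that their bounds certify, divided by $n^{1/3}$, converges to a Brownian functional (Theorem~\ref{th:limit}). The law \eqref{eq:law} also holds for cross-validation (CV), where the same instances are used for training and validation (Theorem~\ref{th:cv}).

The reason is that sampling noise makes the minimum \emph{sharp}. Take $p=1$. A classifier with $k$ more mistakes than the best one rules out an interval of length about $k/n$. For $k\ge n^{1/3}$ the error curve looks like a parabola. The parameters with at most $k$ extra mistakes then fill a length $\sqrt{k/n}$ and cost $\sqrt{n/k}$ trainings. For $k\le n^{1/3}$ the curve looks like a random walk. These parameters then fill a length of only about $k^2/n$ and cost about $k$ trainings. The two costs meet at $k=n^{1/3}$. The main technical step is an isolation lemma, which establishes the second regime for every $p$ without any random walk structure.

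\paragraph{Related works}
The validation bounds we use come from \cite{SSKT} and its predecessor \cite{SOST}. The latter approaches exact selection by tracing all change points of the validation error. Both papers also try, without analysis, the heuristic of training where the lower bound is smallest, and \cite{SSKT} leaves several parameters as future work. The closest complexity analysis is by Ndiaye et al.\ \cite{NLFST}. They bound the size of a path with duality gap $\veps'$ by $O(\veps'^{-1/2})$ for the squared and logistic losses, and derive validation guarantees from it. Since the gap controls the \emph{squared} distance to the solution, this corresponds to order $1/\veps$ trainings for validation accuracy $\veps$. Branch and bound has been applied to CV for sparse regression \cite{CG}. In the worst case, with growing dimension, exact tuning of the Lasso is NP-hard \cite{Sharma}. Our results concern random data in fixed dimension.

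The cost of certified optimization of a Lipschitz function is known up to a logarithmic factor \cite{HJL,BCG}. Applied to the population risk, that theory predicts the term $\veps^{-p/2}$ in \eqref{eq:law}. It does not apply to the discontinuous validation error or to $\veps=0$. Our algorithm is the standard dyadic search of that literature, and our lower bound adapts its idea of hiding a bump between queries. The scale $n^{-1/3}$ and the Brownian limit for minimizers of the 0-1 error are classical \cite{KP}. To our knowledge, their consequences for the cost of certification have not been studied. Lemmas~\ref{le:iso} and~\ref{le:gap} are analogues of the winner and loser gap bounds of Beier and V\"ocking \cite{BV}. The first also uses averaging over the location of an extremum, as in Molchan \cite{Molchan}.

\section{Problem Setup}
Let $L:\RR^d\to\RR$ be a convex training loss, such as a sum of hinge or logistic losses, that is not minimized at $0$. The $d\ge2$ coordinates are divided into $p$ groups, and group $j$ has regularization parameter $C_j=e^{t_j}$. For $t\in\Theta:=[\log C_\ell,\log C_u]^p$, let $D_t$ be the diagonal matrix with entries $e^{-t_j}$ on group $j$. A \emph{training} computes
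\[
 w_t:=\arg\min_{w\in\RR^d}\ \tfrac12 w^\top D_tw+L(w),\qquad u_t:=w_t/\|w_t\|.
\]
The case $p=1$ is the problem of \cite{SSKT}. We write $|t|$ for the maximum norm and $\|w\|$ for the Euclidean norm.

For validation instances $(x_i,y_i)\in(\RR^d\setminus\{0\})\times\{-1,1\}$, $i=1,\dots,n$, put $z_i:=y_ix_i/\|x_i\|$ and
\[
 N(t,a):=\#\{i:u_t^\top z_i<a\},\qquad N(t):=N(t,0),\qquad N^*:=\min_{t\in\Theta}N(t).
\]
The validation error is $N(t)/n$, and $t$ is \emph{$\veps$-approximate} if $N(t)\le N^*+n\veps$.

A finite set $W\subset\RR^d$ is an \emph{$\veps$-certificate} if it contains a solution $w_{\hat t}$ such that $\hat t$ is $\veps$-approximate for \emph{every} convex loss that agrees with $L$ on a neighborhood of $W$. Let $T^*(\veps)$ be the smallest size of an $\veps$-certificate. Suppose that a method bases its guarantee only on convexity and on values or derivatives of $L$ at finitely many points. Then it needs at least $T^*(\veps)-1$ points. This includes the methods of \cite{SSKT}, with exact or approximate solutions. We consider two problems: finding a small certificate, and determining how small a certificate can be.

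Let $R(w):=\PP(w^\top z_1<0)$ be the risk. We use the following assumptions.
\begin{itemize}
\item[(A1)] The $z_i$ are i.i.d.\ with a positive continuous density $f$ on the unit sphere.
\item[(A2)] There are $\kappa>1$ and an interior point $t^*$ such that $e(t):=R(u_t)-R(u_{t^*})\asymp|t-t^*|^\kappa$ on $\Theta$.
\item[(A3)] $\|u_s-u_t\|\gtrsim|s-t|$ for $s,t$ near $t^*$.
\item[(A4)] $L$ is $C^2$ near $w_{t^*}$ with positive definite Hessian, and $\nabla R(w_{t^*})\ne0$.
\end{itemize}
Assumption (A1) holds, for example, for nondegenerate Gaussian classes. It makes $R$ continuously differentiable away from $0$: at a unit vector $u$, the gradient is a constant multiple of the integral of $zf(z)$ over the equator $z\perp u$. A nondegenerate minimum has $\kappa=2$. Assumption (A3) says that the parameters actually move the classifier. Assumption (A4) is needed only for the lower bound. Its last part says that the best classifier on the path is not a stationary point of the risk among all linear classifiers.

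We write $u_*:=u_{t^*}$ and
\[
 r_n:=n^{-1/(2\kappa-1)},\qquad \veps_n:=r_n^\kappa=\sqrt{r_n/n},\qquad k_n:=n\veps_n,\qquad q:=p(1-1/\kappa).
\]
Then $r_n=k_n^2/n$ and $\veps_n^{-q}=k_n^p$. For $\kappa=2$ we have $r_n=n^{-1/3}$, $\veps_n=n^{-2/3}$, $k_n=n^{1/3}$ and $q=p/2$.

Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d,p,\Theta,L,f$, but not on $n$ or $\veps$. A bound holds \emph{in probability} if, for every $\delta>0$, it holds with probability at least $1-\delta$ for all large $n$, with constants that may also depend on $\delta$.

\section{Validation error lower bounds and near-minimizers}\label{sec:theory}
In this section we state four lemmas. Their proofs are in Appendix~\ref{app:lemmas}.

\subsection{Score bounds}
We first extend the score bound of \cite{SSKT} to several parameters, using the same monotonicity argument.

\begin{lemm}\label{le:score}
Define
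\[
 LB(t,h):=\#\big\{i:\ w_t^\top z_i<-(e^h-1)\,\|D_t^{1/2}w_t\|\,\|D_t^{-1/2}z_i\|\big\}.
\]
There is a constant $\Lambda$, depending only on $C_u/C_\ell$, such that for $s,t\in\Theta$ with $|s-t|\le h\le\log(C_u/C_\ell)$,
\[
 \|u_s-u_t\|\le\Lambda|s-t|,\qquad N(t,-\Lambda h)\le LB(t,h)\le N(s).
\]
\end{lemm}

For $p=1$, the staircase bound of \cite[\S3.2]{SSKT} has a better constant. In our notation it states that, for every unit vector $z$,
\begin{equation}\label{eq:sskt}
 u_t^\top z<-\tanh(|s-t|/2)\ \Longrightarrow\ u_s^\top z<0.
\end{equation}

\subsection{Near-minimizers of the validation error}
Let $S(k):=\{t:N(t)\le N^*+k\}$, and let $\nu(u):=\#\{i:u^\top z_i<0\}/n-R(u)$ be the sampling noise. The first lemma is the usual localization argument of \cite{KP}.

\begin{lemm}[Localization]\label{le:loc}
Assume (A1) and (A2). In probability, simultaneously for all unit vectors $u$, all $t\in\Theta$ and all $k\ge0$,
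\begin{align}
 |\nu(u)-\nu(u_*)|&\lesssim\veps_n(1+\|u-u_*\|/r_n),\label{eq:noise}\\
 |N(t)-N(t^*)-ne(t)|&\lesssim k_n(1+|t-t^*|/r_n),\label{eq:curve}\\
 N(t^*)-N^*\lesssim k_n,\qquad &\sup_{t\in S(k)}|t-t^*|\lesssim\big((k+k_n)/n\big)^{1/\kappa}.\label{eq:loc}
\end{align}
\end{lemm}

The bound on $S(k)$ stops improving below $k=k_n$, and by itself it would give $n^{2p/3}$ trainings for $\kappa=2$. The next lemma shows that the volume of $S(k)$ keeps shrinking.

\begin{lemm}[Isolation]\label{le:iso}
Assume (A1), and let $J\subset\Theta$ be a closed cube on which $\|u_s-u_t\|\gtrsim|s-t|$. For all $k\ge1$ and $\lambda\ge1$,
\[
 \EE\vol(S(k)\cap J)\lesssim(\lambda k^2/n)^p+e^{-\lambda}\vol(J).
\]
\end{lemm}

Finally, an exact search must stop. It can be delayed by a parameter that would beat $N^*$ if a few scores were slightly larger. The last lemma shows that such near misses are unlikely. Put $\Phi(a):=\min_tN(t,a)$.

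\begin{lemm}[Gap]\label{le:gap}
Under (A1), $\PP(\Phi(-a)<\Phi(a))\lesssim na$ for all $a>0$.
\end{lemm}

\section{Algorithm and its optimality}
We now treat the two problems in turn. The theorems are proved in Appendices~\ref{app:main}--\ref{app:cv}.

\subsection{Problem 1: Finding a certificate}
Algorithm~\ref{alg} bisects every cube that it cannot yet rule out. It does not need to know $f$, $t^*$ or $\kappa$. When it stops, the discarded cubes cover $\Theta$, so its output is $\veps$-approximate by Lemma~\ref{le:score}. A convex loss that agrees with $L$ near the computed solutions produces the same run. These solutions therefore form an $\veps$-certificate, whether or not (A1)--(A4) hold. Let $T(\veps)$ be the number of trainings.

\begin{algorithm}[h]
\caption{Finding an $\veps$-approximate parameter, for any $\veps\ge0$}\label{alg}
\begin{algorithmic}[1]
\STATE $\mathcal Q\leftarrow\{\Theta\}$, $h\leftarrow\frac12\log(C_u/C_\ell)$
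\WHILE{$\mathcal Q\neq\emptyset$}
\STATE Train at the center of every cube in $\mathcal Q$
\STATE $\Nb\leftarrow$ the smallest $N(t)$ observed so far
\STATE Discard every cube whose center $t$ satisfies $LB(t,h)\ge\Nb-n\veps$
\STATE Split every remaining cube into $2^p$ equal cubes, and set $h\leftarrow h/2$
\ENDWHILE
\STATE Return a parameter attaining $\Nb$
\end{algorithmic}
\end{algorithm}

\begin{theo}\label{th:upper}
Assume (A1)--(A3). In probability, simultaneously for all $\veps\in[0,1]$,
\[
 T(\veps)\lesssim(\veps+\veps_n)^{-q}.
\]
In particular, $T(0)\lesssim n^{p/3}$ when $\kappa=2$. If (A2) is dropped and the inequality in (A3) holds on all of $\Theta$, then $T(0)\lesssim n^{p/2}$ in probability.
\end{theo}

No smoothness of the loss is required. The order of the search matters, however. Algorithm~2 of \cite{SSKT} starts at $C_\ell$ and repeatedly advances to the first point where its current bound falls below $\Nb-n\veps$.

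\begin{prop}\label{pr:sweep}
Let $p=1$ and let $L$ be strictly convex. If Algorithm~2 of \cite{SSKT}, run with exact solutions and exact arithmetic, stops after $T$ trainings, then $T\lfloor n\veps\rfloor\ge N(\log C_\ell)-N^*$.
\end{prop}

Under (A1) and (A2), the right side is of order $n$ in probability. That algorithm then needs $T\gtrsim1/\veps$, and in exact arithmetic it does not stop when $\veps<1/n$.

\subsection{Problem 2: The size of the smallest certificate}
Algorithm~\ref{alg} is optimal up to a constant, even against a method that knows in advance where to train.

\begin{theo}\label{th:lower}
Assume (A1)--(A4). In probability, simultaneously for all $\veps\in[0,1]$,
\[
 T^*(\veps)\gtrsim(\veps+\veps_n)^{-q}.
\]
\end{theo}

For the bounds of \cite{SSKT} we can also determine the constant. Let $p=1$, and say that $t$ \emph{covers} $s$ if $N(t,-\tanh(|s-t|/2))\ge N^*$. Let $G_n$ be the smallest size of a grid that contains a minimizer of $N$ and covers all of $\Theta$. This is the smallest number of exact solutions for which Algorithm~1 of \cite{SSKT} reports $\veps=0$.

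\begin{theo}\label{th:limit}
Assume (A1)--(A3) with $p=1$ and $\kappa=2$. Suppose that $u_t$ has derivative $\dot u$ at $t^*$ and that $e(t)\sim\frac H2(t-t^*)^2$ as $t\to t^*$. Let $\varphi$ be the density of $u_*^\top z_1$ at $0$, and let $\sigma^2:=\varphi\,\EE[\,|\dot u^\top z_1|\mid u_*^\top z_1=0]$. Then
\[
 \frac{G_n}{n^{1/3}}\ \xrightarrow{\ d\ }\ \frac{\varphi}{(32H\sigma^2)^{1/3}}\int_{-\infty}^{\infty}\frac{dx}{Z(x)-\min Z},\qquad Z(x):=B(x)+x^2,
\]
where $B$ is a two-sided standard Brownian motion. The integral is almost surely finite.
\end{theo}

\subsection{Cross-validation}
So far the training set was fixed. In CV it grows with $n$, and each validation instance also affects the classifiers of the other folds. Fix $K\ge2$ and divide $n$ instances with $\|x_i\|=1$ into equal folds $F_1,\dots,F_K$. Let $u_t^{(j)}$ be the normalized solution for the loss
\[
 L^{(j)}(w):=\frac1n\sum_{i\notin F_j}\ell(w^\top z_i).
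\]
The range $\Theta$ is fixed for this averaged loss. Define $N(t,a)$ and $LB(t,h)$ by summing over folds, evaluating $F_j$ with the $j$th classifier. A training now consists of $K$ fits. As in \cite[Appendix~D]{SSKT}, a certificate treats the $L^{(j)}$ as separate convex functions.

\begin{theo}\label{th:cv}
Let $\ell$ be convex and $C^3$, for example the logistic loss, and let $f$ be $C^1$. Then the bounds $(\veps+n^{-2/3})^{-p/2}$ of Theorems~\ref{th:upper} and~\ref{th:lower} hold for $K$-fold CV, with their assumptions imposed on $L:=\EE L^{(1)}$ and $\kappa=2$.
\end{theo}

\section{An example}
We check that (A1)--(A4) can hold together for every $p$. Let $d=3p$ and take the squared loss $L(w)=\frac12\sum_{l=1}^d(1-a_lw_l)^2$, where $a_l$ takes the values $1,2,3$ in each group. On group $j$ the solution has coordinates $a_l/(a_l^2+e^{-t_j})$. The ratio of two of them has a nonzero derivative in $t_j$, so (A3) holds on all of $\Theta$.

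Fix an interior point $t^*$ and a unit vector $v$ orthogonal to $u_*$ and to the $p$ partial derivatives of $u_t$ at $t^*$. Let $f(z)=1+\frac12(u_*+\gamma v)^\top z$, relative to the uniform distribution. Then $R(u)=\frac12-c_d(u_*+\gamma v)^\top u$ on the sphere, with $c_d>0$, and
\[
 e(t)=c_d\big(\tfrac12\|u_t-u_*\|^2-\gamma v^\top u_t\big),\qquad v^\top u_t=O(|t-t^*|^2).
\]
For small $\gamma>0$, all four assumptions hold with $\kappa=2$.

\section{Conclusions and future works}
At a nondegenerate optimum, certifying the exact minimizer of the validation or CV error takes order $n^{p/3}$ trainings, and a simple bisection attains this order. The results are asymptotic in fixed dimension, and we have not tested the algorithm numerically. The lower bound concerns certificates that are valid for all convex losses. It does not restrict methods that exploit the formula of a particular loss. The dependence of the constants on the dimension, and the limit distribution for $p\ge2$, remain to be determined.

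\appendix
\section{Proofs of the lemmas in \S\ref{sec:theory}}\label{app:lemmas}
We use two standard facts about the VC class $\mathcal A$ of intersections of two affine half-spaces in $\RR^d$. For $n$ i.i.d.\ points with any law $P$, let $\#E$ be the number of points in $E$. The constants depend only on $d$.
\begin{itemize}
\item[(F1)] With probability tending to one, $|\#E-nP(E)|\lesssim\sqrt{nP(E)\log n}+\log n$ for all $E\in\mathcal A$ \cite[Theorem~5.1]{BBL}.
\item[(F2)] For a fixed set $E_0$, $\ \EE\sup_{E\in\mathcal A,\,E\subset E_0}|\#E-nP(E)|\lesssim\sqrt{nP(E_0)}$ \cite[Theorems~2.6.7 and~2.14.1]{VW}.
\end{itemize}
From now on, $P$ is the law of $z_1$. By (A1) it is comparable to the uniform distribution. Hence, on the event in (F1),
\begin{equation}\label{eq:slab}
 M(a):=\sup_{\|u\|=1}\#\{i:|u^\top z_i|\le a\}\lesssim na+\log n\qquad\text{for all }a\ge0.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{le:score}]
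Since $-D_tw_t\in\partial L(w_t)$, monotonicity of $\partial L$ gives
\begin{equation}\label{eq:mono}
 (D_sw_s-D_tw_t)^\top(w_s-w_t)\le0.
\end{equation}
Write $\|w\|_t:=\|D_t^{1/2}w\|$ and $\omega:=e^h-1$. The diagonal entries of $I-D_t^{-1}D_s$ have absolute value at most $\omega$, so
\[
 \|w_s-w_t\|_t^2\le\big((D_t-D_s)w_s\big)^\top(w_s-w_t)\le\omega\|w_s\|_t\|w_s-w_t\|_t.
\]
If $\omega\ge1$ then $LB(t,h)=0$. Otherwise the angle between $D_t^{1/2}w_s$ and $D_t^{1/2}w_t$ is at most $\arcsin\omega$. For an instance counted by $LB(t,h)$, the angle between $D_t^{1/2}w_t$ and $D_t^{-1/2}z_i$ exceeds $\pi/2+\arcsin\omega$. Hence $w_s^\top z_i<0$, which proves $LB(t,h)\le N(s)$.

The other two inequalities follow from $\omega\lesssim h$, from $\|u_s-u_t\|\le2\|w_s-w_t\|/\|w_s\|$, and from the fact that $D_t$ has condition number at most $C_u/C_\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:loc}]
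If $\|u-u_*\|\le r$, the two classifiers disagree only on $\{|u_*^\top z|\le r\}$. By (F2),
\[
 \EE\sup_{\|u-u_*\|\le2^jr_n}|\nu(u)-\nu(u_*)|\lesssim\sqrt{2^jr_n/n}=2^{j/2}\veps_n.
\]
The supremum of the ratio of the two sides of \eqref{eq:noise} thus has expectation $\lesssim\sum_{j\ge0}2^{-j/2}$. Markov's inequality gives \eqref{eq:noise}, and Lemma~\ref{le:score} then gives \eqref{eq:curve}. With $x=|t-t^*|/r_n$, (A2) gives $ne(t)\asymp k_nx^\kappa$. Since $\kappa>1$, \eqref{eq:curve} implies $N(t)-N(t^*)\ge k_n(cx^\kappa-c')$ for constants $c,c'>0$. Both parts of \eqref{eq:loc} follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:iso}]
The idea is to add $O(k)$ instances that force the exact minimizers to lie close to a given near-minimizer, while changing the law of the sample only mildly. For a large constant $A$, put
\[
 m:=\lceil Ak\rceil,\qquad\rho:=A\lambda m^2/n.
\]
The claim is trivial if $\rho>1$, so let $\rho\le1$. Fix $t\in J$ and let $E:=\{z:0\le u_t^\top z\le\rho\}$. Its probability $\pi_0$ is of order $\rho$, so $n\pi_0\ge3\lambda m^2$ if $A$ is large.

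\emph{Adding instances.} Let $u$ be a unit vector with $\|u-u_t\|\ge\rho$. In a plane containing both vectors, give $u_t$ the polar angle $0$ and $u$ the angle $\vartheta\in[\rho,\pi]$. If the projection of $z$ has angle in $(-\pi/2,-\pi/2+\rho)$, then $z\in E$ and $u^\top z<0$. This event has uniform probability $\rho/(2\pi)$. Hence $P(u^\top z<0\mid E)\ge c_0$ for a constant $c_0>0$.

Add $m$ independent points with law $P(\cdot\mid E)$. None of them is misclassified by $u_t$. By (F2) and Markov's inequality, with probability at least $1/2$ every $u$ as above misclassifies at least $c_0m-O(\sqrt m)$ of them. For large $A$, this number is at least $c_0m/2\ge2k$. If also $t\in S(k)$, the enlarged sample has the property
\[
 \mathcal I_t:\quad\text{every minimizer $s$ of the error count over $J$ satisfies }\|u_s-u_t\|<\rho.
\]
Let $Y$ be the number of its points in $E$, and put $y_0:=n\pi_0(1+1/m)+m$. By Chernoff's bound, $Y>y_0$ has probability at most $e^{-n\pi_0/(3m^2)}\le e^{-\lambda}$. This event depends only on the original points. Therefore
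\begin{equation}\label{eq:plant}
 \PP(\mathcal I_t,\ Y\le y_0)\ge\tfrac12\big(\PP(t\in S(k))-e^{-\lambda}\big).
\end{equation}

\emph{Changing the measure.} The event on the left of \eqref{eq:plant} is invariant under permutations. After a uniformly random permutation, the enlarged sample has density
\[
 \frac{\binom Ym}{\binom{n+m}m\pi_0^m}\le\Big(\frac{Y}{n\pi_0}\Big)^m
\]
with respect to $P^{n+m}$. On $\{Y\le y_0\}$ this is at most $(1+2/m)^m\le e^2$. Consequently
\[
 \PP(t\in S(k))\le2e^2P^{n+m}(\mathcal I_t)+e^{-\lambda}.
\]

\emph{Averaging.} The law $P^{n+m}$ does not depend on $t$. For a fixed sample, any $t,t'\in J$ with $\mathcal I_t$ and $\mathcal I_{t'}$ satisfy $\|u_t-u_{t'}\|<2\rho$. Such points therefore fill a volume $\lesssim\rho^p$. Integrating over $J$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:gap}]
Take $g\in\partial L(0)$. Monotonicity gives $-g^\top w_t\ge w_t^\top D_tw_t>0$. By compactness, $v:=-g/\|g\|$ satisfies $v^\top u_t\ge c>0$ on $\Theta$.

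Raise the threshold from $-a$ to $a$ for one instance at a time. It suffices to show that step $i$ changes the minimum count with probability $O(a)$. Condition on the other instances, and let $\mathcal M$ be the set of minimizers of their count at that step. It is compact because the count is lower semicontinuous. Put $\psi(z):=\max_{t\in\mathcal M}u_t^\top z$. With threshold $b$, instance $i$ adds $1$ to the minimum if $\psi(z_i)<b$, and $0$ otherwise. A change therefore requires $|\psi(z_i)|\le a$.

We have $\psi(z+rv)\ge\psi(z)+cr$ for $r\ge0$. So the set $\{\|z\|\le1:|\psi(z)|\le a\}$ meets each line parallel to $v$ in length at most $2a/c$, and it has volume $O(a)$. By homogeneity, it contains the segment from $0$ to each of its points on the sphere. Those points thus have surface measure $O(a)$, and (A1) finishes the proof.
\end{proof}

\section{Proofs of the upper and lower bounds}\label{app:main}
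\begin{proof}[Proof of Theorem~\ref{th:upper}]
\emph{Which cubes are split.} Consider the round with half-side $h$. Put $a:=2\Lambda h$, and call $k:=na$ the \emph{level} of the round. Successive levels differ by a factor of $2$.

We claim that $\Nb-n\veps\le\Phi(a)$ in line 5. Let $s$ attain $\Phi(a)$. If $s$ lies in a current cube with center $t$, then $\Nb\le N(t)\le N(s,a)$. Otherwise $s$ lies in a cube discarded earlier, and $\Nb-n\veps\le N(s)\le N(s,a)$. This proves the claim.

If a cube with center $t$ is split, then by Lemma~\ref{le:score} each of its points $s$ satisfies
\[
 N(s,-a)\le N(t,-\Lambda h)\le LB(t,h)<\Nb-n\veps\le\min\{\Phi(a),\,N(t)-n\veps\}.
\]
A split therefore requires
\begin{equation}\label{eq:split}
 \Phi(-a)<\Phi(a)\qquad\text{and}\qquad M(a)>n\veps.
\end{equation}
Moreover $N(s)<\Phi(a)+M(a)\le N^*+2M(a)$, so the cube lies in $S(2M(a))$.

\emph{Counting.} Let $\Omega$ be the event on which \eqref{eq:noise}--\eqref{eq:slab} hold and $\Phi(-c/n)=\Phi(c/n)$. By Lemma~\ref{le:gap}, a suitable choice of constants, with $c$ small, makes its probability as close to one as desired. On $\Omega$, no split occurs at a level $k\le c$. At any other level, and for every $\veps$, the number of splits is at most
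\[
 V_k:=(\Lambda n/k)^p\vol S(\bar k),\qquad\bar k:=A(k+\log^2n),
\]
for a constant $A\ge1$. For $k\ge k_n$, \eqref{eq:loc} gives, on $\Omega$,
\begin{equation}\label{eq:high}
 V_k\lesssim(k/n)^{-q}=k_n^p\,(k_n/k)^q.
\end{equation}
For $c<k<k_n$, \eqref{eq:loc} places $S(\bar k)$ in a fixed cube $J$ centered at $t^*$ with side $O(r_n)$. Apply Lemma~\ref{le:iso} with $\lambda=(k_n/k)^{1/2}$. Using $r_n=k_n^2/n$,
\begin{equation}\label{eq:low}
 \EE[V_k1_\Omega]\lesssim(\lambda\bar k^2/k)^p+k_n^p\lambda^{2p}e^{-\lambda}
 \lesssim k_n^p\,(k/k_n)^{p/2}+(k_n^{1/2}\log^4n)^p.
\end{equation}
There are $O(\log n)$ such levels, and $k_n$ is a positive power of $n$. So the last terms sum to $o(k_n^p)$. The other terms in \eqref{eq:high} and \eqref{eq:low} form geometric series. By Markov's inequality, $T(\veps)\le1+2^p\sum_{k>c}V_k\lesssim k_n^p=\veps_n^{-q}$ in probability.

If $\veps$ exceeds a large multiple of $\veps_n$, then \eqref{eq:slab} and \eqref{eq:split} allow splits only at levels with $k\gtrsim n\veps$ and $k\ge k_n$. Summing \eqref{eq:high} over these gives $T(\veps)\lesssim\veps^{-q}$.

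For the last assertion, repeat the count with $J=\Theta$, $r_n=1$, $k_n=\sqrt n$ and $q=p$. Then \eqref{eq:high} follows from $S(\bar k)\subset\Theta$, and Lemma~\ref{le:loc} is not needed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:sweep}]
For $p=1$, \eqref{eq:mono} places $w_s$ in the ball with diameter $[w_t,e^{s-t}w_t]$, and \eqref{eq:sskt} comes from maximizing a score over this ball. Let the algorithm step from $t$ to $s$. By its step rule, at least $\Nb-\lfloor n\veps\rfloor$ of the instances misclassified at $t$ have a nonpositive score throughout the ball. Strict convexity implies that either $w_s=w_t$ or $w_s$ is interior to the ball. In both cases these instances are misclassified at $s$. So each step lowers $\Nb$ by at most $\lfloor n\veps\rfloor$. It starts at $N(\log C_\ell)$ and must end at or below $N^*+\lfloor n\veps\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
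We work on the event of Lemma~\ref{le:loc}. Put $\eta:=\veps+\veps_n$ and $h:=A\eta$, where the large constant $A$ is chosen below. Since $T^*\ge1$, we may assume that $\eta$ is smaller than a constant depending on $A$. In particular, $h\le\eta^{1/\kappa}$. The hidden constants below do not depend on $A$.

Let $J:=\{s:|s-t^*|\le\eta^{1/\kappa}\}$. By (A3), for each $w\in\RR^d$ the set $\{s\in J:\|w_s-w\|\le2h\}$ has diameter $O(h)$. Suppose that $W$ has fewer than $c(\eta^{1/\kappa}/h)^p=cA^{-p}\eta^{-q}$ points, for a small constant $c$. Comparing volumes gives an $s\in J$ such that $w_s$ is at distance more than $2h$ from $W$.

We change the loss near $w_s$. Fix a smooth function $\chi$ that equals $1$ on $\{\|w\|\le1/2\}$ and $0$ on $\{\|w\|\ge1\}$. Let $v$ be the unit vector in the direction of $-\nabla R(w_{t^*})$. For a constant $\gamma\in(0,1/2)$, put
\[
 w':=w_s+\gamma hv,\qquad b:=-D_sw'-\nabla L(w'),\qquad
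 \tilde L(w):=L(w)+b^\top(w-w_s)\,\chi\Big(\frac{w-w_s}h\Big).
\]
Optimality of $w_s$ gives $\|b\|\lesssim\gamma h$, so the Hessian of the added term has norm $O(\gamma)$. By (A4), we can fix $\gamma$, independently of $A$, so that $\tilde L$ is convex on the ball of radius $2h$ around $w_s$. Outside radius $h$ it equals $L$. It is thus locally convex everywhere, hence convex, and it agrees with $L$ near $W$. Since $D_sw'+\nabla\tilde L(w')=0$, its solution at $s$ is $w'$.

Both $u_s$ and $u':=w'/\|w'\|$ are within $O(\eta^{1/\kappa})$ of $u_*$, and $\veps_n\eta^{1/\kappa}/r_n\le\eta$. Lemma~\ref{le:loc} and (A2) therefore give
\[
 N(s)\le N^*+O(n\eta),\qquad|\nu(u')-\nu(u_s)|\lesssim\eta.
\]
Continuity of $\nabla R$ gives $R(w')\le R(w_s)-c'h$ with $c'>0$. So $w'$ makes at most $N^*+n\eta\,(O(1)-c'A)$ mistakes, which is less than $N^*-n\veps$ for large $A$. On the other hand, each $w_{\hat t}\in W$ remains the solution at $\hat t$ for $\tilde L$, and it makes at least $N^*$ mistakes. Hence $W$ is not an $\veps$-certificate.
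\end{proof}

\section{Proof of Theorem~\ref{th:limit}}
We use the coordinate $x=n^{1/3}(t-t^*)$.

\paragraph{The error curve}
The classifiers at $x$ and $x'$ disagree with probability $n^{-1/3}(\sigma^2|x-x'|+o(1))$, and this probability is always $O(n^{-1/3}|x-x'|)$. For bounded $x$, the functions $n^{1/6}(1\{u_t^\top z<0\}-1\{u_*^\top z<0\})$ form a VC class. Its envelope is bounded by $n^{1/6}$ and has a bounded second moment. The central limit theorem for classes changing with $n$ \cite[Theorem~2.11.22]{VW} gives, as in \cite{KP},
\[
 n^{-1/3}\big(N(t)-N(t^*)\big)\xrightarrow{\ d\ }X(x):=\sigma B(x)+Hx^2/2,
\]
uniformly on compact sets. Almost surely $X$ has a unique minimizer $\hat x$ \cite[Lemma~2.6]{KP}. The leftmost minimizer $\hat x_n$ of $N$ is tight by \eqref{eq:loc}. Hence $\hat x_n$ and $\Delta_n(x):=n^{-1/3}(N(t)-N^*)$ converge jointly to $\hat x$ and $\Delta:=X-\min X$.

\paragraph{What one grid point covers}
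By \eqref{eq:sskt}, the cap $\{u_t^\top z<-\tanh(|s-t|/2)\}$ lies in the hemisphere $\{u_s^\top z<0\}$. Their difference has uniform measure $\gtrsim|s-t|$. If $t$ covers $s$, this difference contains at most $N(s)-N^*$ instances. By (F1),
\begin{equation}\label{eq:reach}
 t\text{ covers }s\ \Longrightarrow\ |s-t|\lesssim(N(s)-N^*+\log n)/n.
\end{equation}
Next, (F1) and continuity of $f$ give, uniformly for bounded $x$ and bounded $b\ge0$,
\[
 N(t)-N(t,-bn^{-2/3})=n^{1/3}(\varphi b+o_P(1)).
\]
Since $\tanh(h/2)\sim h/2$, a grid point at $x$ covers an interval centered at $x$ whose length, in the $x$ coordinate, is $n^{-1/3}(4\Delta_n(x)/\varphi+o_P(1))$.

For small $\theta>0$, let $G_{n,\theta}$ be the least number of points of $\Theta$ that cover
\[
 I_{n,\theta}:=\{x:|x|\le1/\theta,\ |x-\hat x_n|\ge\theta^2\}.
\]
Define $I_\theta$ in the same way with $\hat x$. By \eqref{eq:reach}, only points within $o_P(1)$ of $I_{n,\theta}$ can help to cover it. On $I_\theta$, the function $\Delta$ is continuous and bounded away from zero. Dividing this set into short intervals on which $\Delta$ is nearly constant, we obtain
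\begin{equation}\label{eq:trunc}
 n^{-1/3}G_{n,\theta}\xrightarrow{\ d\ }\frac\varphi4\int_{I_\theta}\frac{dx}{\Delta(x)}.
\end{equation}

\paragraph{The remaining parameters}
Run Algorithm~\ref{alg} with $\veps=0$, on the event $\Omega$ of Appendix~\ref{app:main}. Each discarded interval is covered by its center, because $e^h-1\ge\tanh(h/2)$. We count the discarded intervals that are not contained in $I_{n,\theta}$.

By \eqref{eq:high} and \eqref{eq:low}, the expected number at levels outside $[\theta k_n,k_n/\theta]$ is $O(\theta^{1/2}k_n)+o(k_n)$. An interval at a level inside this range has a parent that was split. By \eqref{eq:loc}, it lies in $\{|x|\lesssim\theta^{-1/2}\}$, and hence in $\{|x|\le1/\theta\}$ for small $\theta$. Its length is $\gtrsim\theta/k_n$, so only $O(\theta k_n+1)$ such intervals meet $\{|x-\hat x_n|<\theta^2\}$. Adding all these centers and one minimizer to a cover of $I_{n,\theta}$ gives
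\[
 \EE[(G_n-G_{n,\theta})1_\Omega]\lesssim(\theta^{1/2}+o(1))\,n^{1/3}.
\]
Also $G_n\ge G_{n,\theta}$, and $\PP(\Omega)$ can be taken arbitrarily close to one. We may therefore let $\theta\to0$ in \eqref{eq:trunc}, and conclude that $n^{-1/3}G_n$ converges to $\frac\varphi4\int dx/\Delta$. This limit is finite almost surely, because $G_n\le T(0)\lesssim n^{1/3}$ in probability.

Finally, put $\beta:=(2\sigma/H)^{2/3}$. The process $X(\beta\,\cdot)$ has the law of $\frac12H\beta^2Z$. The constant in the limit is thus $\varphi/(2H\beta)=\varphi(32H\sigma^2)^{-1/3}$. \qed

\section{Adaptation to cross-validation}\label{app:cv}
We prove Theorem~\ref{th:cv}. Lemma~\ref{le:score} applies to each fold. The bounds (F1), \eqref{eq:noise} and \eqref{eq:slab} are uniform over classifiers, so they also apply to each fold. We define $M(a)$ by summing over folds. It remains to replace the arguments that used a fixed path.

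\paragraph{Stability}
The first inequality in the proof of Lemma~\ref{le:gap} places all solutions considered below in a fixed ball. On this ball the losses have uniformly bounded derivatives up to order three. By Hoeffding's inequality and a net argument, with probability tending to one, the gradient and Hessian of each $L^{(j)}$ are within $n^{-1/3}$ of those of $L$ throughout the ball. Let $\Omega_0$ be the event that this holds and that (F1) holds in every fold. We include $\Omega_0$ in $\Omega$.

Strong convexity of the objective and the formula
\[
 \partial_{t_l}w_t=-(D_t+\nabla^2L(w_t))^{-1}(\partial_{t_l}D_t)w_t
\]
show that a small change of size $b$ in the gradient and Hessian of the loss changes the normalized path by $O(b)$ in $C^1(\Theta)$. Since $f$ is $C^1$, the risk $R$ is $C^2$. The risk along the path therefore changes by an $O(b)$-Lipschitz function of $t$.

\paragraph{Localization}
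Take $b=n^{-1/3}=r_n$. On $\Omega_0$, each path $u^{(j)}$ satisfies (A3), and
\[
 \|u_t^{(j)}-u_*\|\lesssim r_n+|t-t^*|,\qquad
 R(u_t^{(j)})-R(u_{t^*}^{(j)})=e(t)+O(r_n|t-t^*|).
\]
Applying \eqref{eq:noise} in each fold and summing gives \eqref{eq:curve}, and hence \eqref{eq:loc}. Let $J$ be the cube of side $O(r_n)$ in the proof of Theorem~\ref{th:upper}.

\paragraph{Isolation}
We need Lemma~\ref{le:iso} only on $\Omega_0$, for this $J$, and for $\log^2n\le k\lesssim k_n$. Condition on $F_2,\dots,F_K$, which fixes $u^{(1)}$. Add the $m$ points to $F_1$, using the band $E$ defined by $u_t^{(1)}$ and keeping the factor $1/n$ in the losses.

The only new effect is that the other paths move, with $b=O(m/n)$. By (F1), the error count of each other fold at $s$ changes by $n/K$ times the change in risk, up to $O(\sqrt{m\log n}+\log n)$, uniformly in $s$. By stability, the first term is an $O(m)$-Lipschitz function of $s$. For $s,t\in J$, the other folds therefore change $N(s)-N(t)$ by
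\[
 O\big(mr_n+\sqrt{m\log n}+\log n\big)=o(m).
\]
The added points contribute at least $c_0m/2\ge2k$, so the net gain still exceeds $k$. Thus \eqref{eq:plant} holds conditionally, with $\{t\in S(k)\}\cap\Omega_0$ on the right and with $\mathcal I_t$ defined through $u^{(1)}$. The change of measure is applied to $F_1$ alone, with $n/K$ in place of $n$. The averaging step is unchanged.

\paragraph{Gap}
We show that, for $a=c/n$ with $0<c\le1$,
\begin{equation}\label{eq:cvgap}
 \PP(\Phi(-a)<\Phi(a))\lesssim c+o(1),
\end{equation}
where the minima are now taken over $J$. This suffices, because on the localization event the minimizers of $N(\cdot,\pm a)$ lie in $S(M(a))\subset J$.

Let $\alpha=\arcsin(u_*^\top z)$ be the latitude of $z$. Fix a small $\theta>0$ and a smooth function $g$ with $0\le g\le1$, equal to $1$ on $[-\theta,\theta]$ and to $0$ outside $[-2\theta,2\theta]$. Move every instance along its meridian by $d\alpha/d\tau=g(\alpha)$, for $0\le\tau\le\tau_0:=n^{-3/4}$. Let $\Phi_\tau$ be computed from the moved sample, with all classifiers retrained.

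On $\Omega_0$, only $O(\theta n)$ instances move. Differentiating the optimality condition gives $\|\partial_\tau u_t^{(j)}\|\lesssim\theta$. For $t\in J$ we also have $u_t^{(j)}=u_*+o(1)$. An instance whose score lies in $[-a,a]$ thus has latitude $o(1)$, and its score increases at rate $1-O(\theta)-o(1)\ge1/2$. A score that is at least $-a$ at time $\tau$ is therefore at least $a$ at time $\tau+4a$. Hence
\[
 \Phi_{\tau+4a}(a)\le\Phi_\tau(-a).
\]
All scores move at speed at most $2$. With $l_0:=\lfloor\tau_0/(4a)\rfloor$, telescoping gives
\[
 \sum_{l=0}^{l_0-1}\big(\Phi_{4al}(a)-\Phi_{4al}(-a)\big)\le\Phi_0(a)-\Phi_{4al_0}(a)\le M(a+2\tau_0)\lesssim n\tau_0.
\]
Taking expectations, some deterministic $\tau\le\tau_0$ has $\PP(\Phi_\tau(-a)<\Phi_\tau(a))\lesssim na+o(1)$. Since $f$ is positive and $C^1$, a moved instance has density $f\cdot(1+O(\tau))$. The squared Hellinger distance between the laws of the moved and original samples is thus $O(n\tau_0^2)=o(1)$. This proves \eqref{eq:cvgap}, and the counting in the proof of Theorem~\ref{th:upper} now applies.

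\paragraph{Lower bound}
On $\Omega_0$, the Hessian of $L^{(1)}$ is bounded above and below on a fixed neighborhood of $w_{t^*}$. Apply the construction in the proof of Theorem~\ref{th:lower} to $L^{(1)}$ and its path, and leave the other losses unchanged. As before, $N(s)\le N^*+O(n\eta)$. The count on $F_1$ falls by at least $c'nh/K-O(n\eta)$. Taking $A$ large gives the same conclusion. \qed

\end{document}
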